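# Asymptotic Equivalence of Centrally and Self-Committed Electricity Markets with Many Equal-Capacity Firms and a Smooth Load-Duration Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare centrally and self-committed electricity markets when every generator is strategic. Each of $n$ firms owns one unit. The units have equal capacities and independent, possibly private, fixed and variable costs with arbitrary distributions below an offer cap. Offers are long-lived, and there are no network or intertemporal constraints. Suppose that the load-duration distribution is known, has a density of bounded variation, and scales with $n$. We prove that every mixed Bayes–Nash equilibrium of either design is asymptotically efficient, and that profits approach those of *convex-hull pricing with truthful offers*. This holds whether the centrally committed market uses marginal prices, convex-hull prices, or pay-as-bid settlement, with make-whole payments netted over the horizon.

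Per firm, the efficiency loss is $O(n^{-1/2})$ and the mean profit gap is $O(n^{-1/4})$. In equilibria without tied offers, the bounds improve to $O(n^{-1})$ and $O(n^{-1/2})$, and load may be random. The last rate is sharp. By contrast, if firms submit separate offers against known hourly loads, then both designs, with marginal pricing, can have equilibria whose cost is an arbitrarily large multiple of the minimum in arbitrarily large markets.

**Keywords:** OR in energy, unit commitment, Nash equilibrium, make-whole payments, convex-hull pricing

## 1. Introduction

A generator incurs a fixed cost whenever it runs, and wholesale electricity markets handle this cost in two ways. In a centrally committed market, firms report fixed and variable costs to a market operator (MO). The MO commits the units and covers any as-offered loss with a make-whole payment. In a self-committed market, each firm offers one energy price and must recover its fixed cost through energy sales.

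There is a related debate about how centrally committed markets should set prices. O'Neill et al. (2005) derive marginal prices with commitments held fixed. Gribik et al. (2007) propose convex-hull prices. Mays et al. (2021) show that the choice affects profits and therefore investment. These comparisons assume truthful offers.

Much less is known about strategic offers. Sioshansi and Nicholson (2011) compare equilibria of the two designs for a symmetric duopoly and one period. Duggan and Sioshansi (2019) treat a symmetric oligopoly and find that cost equivalence between the designs can fail. Byers and Eldridge (2022) use simulations to show that generators can learn to raise their profits by self-scheduling under marginal pricing. Jiang and Sioshansi (2024) allow asymmetric costs, several periods, and long-lived offers, but only one strategic firm. They leave open the cases of several strategic firms and of uncertainty about rivals. They also leave open whether short-lived offers remove efficiency losses in general, as they do in their example.

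Large markets with convex costs are better understood. Swinkels (2001) and Feldman et al. (2016) prove asymptotic efficiency of auctions in which uncertainty limits each bidder's influence. Olszewski and Siegel (2016) approximate large contests by a single-agent choice from a menu, an idea that we use. Fabra et al. (2006), Willems and Yu (2023), and Caragiannis et al. (2025) compare uniform and pay-as-bid pricing of electricity. These results do not cover central commitment, where offers have two dimensions and the allocation solves an integer program. Moreover, a single firm can set the marginal price in every hour, however large the market is.

This paper makes two contributions. The first is an equivalence theorem for asymmetric firms in the equal-capacity, single-node model of Jiang and Sioshansi (2024). We suppose that the distribution of loads that an offer faces changes little when shifted by one unit's capacity. Theorem 1 then bounds the distance between any equilibrium of either design and the truthful convex-hull outcome. The bound covers equilibria with few tied offers, and it covers all equilibria under a further condition that smooth known load curves satisfy. Under these conditions, strategic offering removes, to first order, the differences among pricing rules that appear with truthful offers.

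The second contribution identifies limits of this equivalence. Theorem 2 shows that our convergence rate for profits is sharp among equilibria without ties. Theorem 3 shows that short-lived offers against known loads can sustain arbitrarily large inefficiency in markets where long-lived offers cannot.

Section 2 gives the model, and Section 3 derives properties of market clearing. Section 4 proves the equivalence theorem, with one proof deferred to the appendix. Section 5 presents the two examples, and Section 6 concludes.

## 2. Model Assumptions and Formulations

### 2.1. Model Notation

**Assumption 1.** *Each of $n$ firms owns one unit. The units have the same capacity, and there are no transmission or intertemporal constraints. Costs are independent across firms, and no firm's full-load cost exceeds the highest admissible full-load offer.*

We scale power so that the capacity is $1$, and money so that the highest full-load offer is $1$. Firm $i$ knows its variable and fixed costs, $c_i=(c_i^v,c_i^f)\ge0$. Its full-load cost is $\theta_i=c_i^v+c_i^f\le1$. The distributions of the $c_i$ are otherwise arbitrary, so complete information is a special case.

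Firm $i$ submits one energy offer and one fixed-cost offer, $(v_i,f_i)$, from the set
$$\{(v,f):0\le v\le\bar v,\ 0\le f\le\bar f,\ v+f\le1\},$$
where $\bar v+\bar f\ge1$. Separate caps on the two parts correspond to $\bar v+\bar f=1$. We call $a_i=v_i+f_i$ the *full-load offer*.

The MO orders firms lexicographically by their *keys*, $\alpha_i=(a_i,z_i)$. The priority numbers $z_i$ are atomless and independent of each other and of everything else. This covers both a lottery and a fixed priority order. We write $s_i=(v_i,f_i,z_i)$ and $s=(s_1,\dots,s_n)$. Firm $i$'s position in the order is $k_i(s)$, and $a_{(k)}$ and $\theta_{(k)}$ denote the $k$th-smallest values.

The loads that occur while the offers stand form a probability measure $\nu$ on $(0,n)\setminus\mathbb Z$, the *load-duration distribution*. With $T$ hourly loads, $\nu$ puts mass $1/T$ on each. We allow $\nu$ to be random, independently of costs and of $s$, and write $\mu=\mathbb E\nu$. Unless stated otherwise, costs and profits are averages per hour.

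### 2.2. Model of Centrally Committed Design

For each load $D$, the MO solves
$$\min\Big\{\sum_j(v_jx_j+f_ju_j):\ \sum_jx_j=D,\ 0\le x_j\le u_j,\ u_j\in\{0,1\}\Big\}.\tag{1}$$
Write $D=m+r$, with $m$ an integer and $0<r<1$. Let $q=a_{(m+1)}$, and give firm $j$ the score
$$g_j=\max\{a_j,q\}-(1-r)v_j.$$

**Lemma 1.** *An optimum of (1) is obtained by letting a firm of minimum score produce $r$, running the first $m$ other firms at capacity, and leaving the rest offline.*

*Proof.* For fixed commitments, some optimal dispatch has at most one unit strictly between its bounds. Shutting down idle units does not raise cost. Hence some optimum has $m$ units at capacity and one unit, $j$, at $r$. Given $j$, it is best to run the first $m$ other firms, which costs $\sum_{k\le m}a_{(k)}+g_j$ in total. ∎

The MO uses this solution. Among firms of minimum score, it retains those with the greatest $v_j$. It selects the firm in position $m+1$ if that firm is retained, and otherwise the first retained firm. The selected firm, $M(D;s)$, is *marginal*.

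We consider three rules for the energy price $\eta(D;s)$:

- marginal pricing, $\eta=v_{M(D;s)}$, as in Jiang and Sioshansi (2024);
- convex-hull pricing, $\eta=q$;
- pay-as-bid settlement, $\eta=0$.

Under each rule, make-whole payments are netted over the horizon. Firm $i$'s profit is
$$\pi_i(c_i;s)=\mathbb E_\nu\max\Big\{\int(v_ix_i+f_iu_i)\,d\nu,\ \int\eta x_i\,d\nu\Big\}-\int(c_i^vx_i+c_i^fu_i)\,d\mu.\tag{2}$$

### 2.3. Model of Self-Committed Design

We follow Sioshansi and Nicholson (2011). Firms offer energy only, are dispatched in merit order, receive the marginal offer, and incur their fixed costs when they produce. This differs from the formulation of Jiang and Sioshansi (2024), in which commitments are sunk before the market clears.

This design is the case $\bar v=1$, $\bar f=0$ of Section 2.2 with marginal pricing. When all $f_j=0$, the score is minimized exactly where $a_j=q$. Thus position $m+1$ is marginal, the price is $q$, and no make-whole payment is due. A result for arbitrary caps therefore covers both designs.

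### 2.4. Additional Assumptions

**Assumption 2.** *For every Borel set $\mathcal A\subset\mathbb R$, we have $|\mu(\mathcal A+1)-\mu(\mathcal A)|\le\varepsilon$.*

The next assumption is used only to treat equilibria with many tied offers.

**Assumption 3.** *Either $\nu$ is deterministic, or $\nu$ is almost surely a point mass. Moreover, $\mu$ is within total-variation distance $\varepsilon$ of a distribution under which $\lfloor D\rfloor$ and $D-\lfloor D\rfloor$ are independent.*

If $\mu$ has a density of bounded variation on $\mathbb R$, both conditions on $\mu$ hold with $\varepsilon$ equal to half of that variation. For the second condition, average the density over each interval $(m,m+1)$. Thus $\varepsilon=O(1/n)$ when load is $n$ times a fixed variable with such a density. The known hourly loads $D_t=t-1+r$, $t=1,\dots,T$, satisfy both assumptions with $\varepsilon=1/T$. For a few generic known hourly loads, $\varepsilon$ is not small.

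Let $X(k)=\mu(D>k)$ for integer $k$, and interpolate linearly between integers. By Assumption 2, $X$ is $\varepsilon$-Lipschitz. Because $X(0)=1$ and $X(n)=0$, we have $n\varepsilon\ge1$.

### 2.5. Equilibrium and Benchmark

A strategy maps a firm's cost to a distribution over offers, and firms randomize independently. Given a strategy profile, let $U_i(c_i)$ be firm $i$'s expected profit. Let $U_i^*(c_i)$ be the supremum of its expected profit over all offers. Define
$$\Delta=\sum_i\mathbb E[U_i^*(c_i)-U_i(c_i)],\qquad L=\max\Big\{1,\ \sup_a\sum_j\Pr(a_j=a)\Big\}.$$
A Bayes–Nash equilibrium has $\Delta=0$. If ties among full-load offers have probability zero, then $L=1$.

Let $C$ be the actual production cost and $C^*$ the minimum cost, both integrated against $\mu$. The expected settlement cost is $R=\mathbb E[C+\sum_i\pi_i]$.

The convex-hull price of the true costs is $\theta_{(\lceil D\rceil)}$. At these prices, the greatest profit that firm $i$ can earn as a price taker is
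$$\Pi_i=\int\big(\theta_{(\lceil D\rceil)}-\theta_i\big)^+d\mu.$$
This is its profit under truthful offers and convex-hull pricing with lost-opportunity-cost payments. The corresponding settlement cost is $R^*=\mathbb E[C^*+\sum_i\Pi_i]$.

## 3. Properties of Market Clearing

An individual firm's influence need not vanish. If all of its rivals offer $(0,1/2)$, a firm that switches from that offer to $(1/2,0)$ raises the marginal price from $0$ to $1/2$ at every load. We show that only a few firms can have such influence, and that each firm has offers with almost none.

**Definition 1.** *Firm $i$'s influence is $w_i(s)=\mu\{D:M(D;s)=i\text{ or }\lceil D\rceil=k_i(s)\}$. An offer is* flat *if $v=\varphi(a)$, where $\varphi(a)=(a-\bar f)^+$ is the least energy offer that is compatible with $a$.*

A flat offer exists for every $a\in[0,1]$.

**Lemma 2.** *We have $\sum_iw_i(s)\le2$. If firm $i$'s offer is flat, then $w_i(s)\le\varepsilon$.*

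*Proof.* Each load has one marginal firm and one firm in position $\lceil D\rceil$, which gives the first claim.

For the second claim, suppose that $l\ne i$ holds position $m+1$, so that $v_l\ge\varphi(q)$. If $a_i\le q$, then $v_i\le v_l$ and $g_l\le g_i$, so the MO does not select $i$. If $a_i>q$, then
$$g_i=a_i-(1-r)\varphi(a_i)>q-(1-r)\varphi(q)\ge g_l.$$
Thus $i$ can be marginal only if $\lceil D\rceil=k_i$. These loads have mass at most $\varepsilon$. ∎

The marginal price is not monotone in load, but it is monotone along steps of one unit's capacity.

**Lemma 3.** *Let $s$ and $s'$ differ at most in firm $i$, and let $D+1<n$. If $s=s'$, or if neither $M(D;s)$ nor $M(D+1;s')$ is $i$, then $\eta(D;s)\le\eta(D+1;s')$.*

*Proof.* Use primes for quantities at $(D+1,s')$. Changing one offer shifts the order statistics by at most one position, so $q\le q'$. This settles convex-hull pricing, and pay-as-bid settlement is trivial.

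For marginal pricing, let $j=M(D;s)$ and $l=M(D+1;s')$. Each has the same offer in both profiles. Suppose that $v_l<v_j$. Then
$$g_j'\ge g_l'\ge q'-(1-r)v_l>q'-(1-r)v_j,$$
which forces $a_j>q'$. Hence $g_j'=g_j\le g_l\le g_l'$. Thus $j$ also has minimum score at $(D+1,s')$ and has a greater energy offer than $l$. This contradicts the selection of $l$. ∎

Next, define the profit of a firm that runs at capacity exactly when $D>k$:
$$\Phi(\theta,a,k;s)=\mathbb E_\nu\max\Big\{a\,\nu(D>k),\ \int_{D>k}\eta(D;s)\,d\nu\Big\}-\theta X(k).$$
For $\theta,a\in[0,1]$, raising the integer $k$ by one lowers both revenue and cost by amounts in $[0,\varepsilon]$. Therefore
$$|\Phi(\theta,a,k+1;s)-\Phi(\theta,a,k;s)|\le\varepsilon.\tag{3}$$
For any key $\alpha$, let $k(\alpha;s)=1+|\{j:\alpha_j<\alpha\}|$.

**Proposition 1.** *Let $s'$ differ from $s$ at most in firm $i$, whose key in $s'$ is $\alpha=(a,z)$. Then*
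$$\big|\pi_i(c_i;s')-\Phi(\theta_i,a,k(\alpha;s);s)\big|\le2\varepsilon+w_i(s)+3w_i(s').$$

*Proof.* Let $k=k_i(s')$. Outside the set that defines $w_i(s')$, Lemma 1 gives $x_i=u_i=\mathbf 1\{D>k\}$. All integrands in (2) lie in $[0,1]$, so
$$|\pi_i(c_i;s')-\Phi(\theta_i,a,k;s')|\le2w_i(s').\tag{4}$$

Let $\zeta(D)=\eta(D;s')$ if $D\in(0,n)\setminus\mathbb Z$ and $M(D;s')\ne i$, and let $\zeta(D)=1$ otherwise. By Lemma 3, $\zeta(D+1)\ge\eta(D;s')$ always, and $\zeta(D+1)\ge\eta(D;s)$ unless $M(D;s)=i$. Hence
$$\big(\eta(D;s)-\eta(D;s')\big)^+\le\mathbf 1\{M(D;s)=i\}+\zeta(D+1)-\eta(D;s').$$
By Assumption 2,
$$\int\zeta(D+1)\,d\mu\le\varepsilon+\int\zeta\,d\mu\le\varepsilon+w_i(s')+\int\eta(D;s')\,d\mu.$$
Thus $\int(\eta(D;s)-\eta(D;s'))^+d\mu\le\varepsilon+w_i(s)+w_i(s')$. The same holds with $s$ and $s'$ exchanged, which gives
$$|\Phi(\theta_i,a,k;s')-\Phi(\theta_i,a,k;s)|\le\varepsilon+w_i(s)+w_i(s').\tag{5}$$
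Finally, $k(\alpha;s)\in\{k,k+1\}$. Combining (3), (4), and (5) proves the claim. ∎

## 4. Equivalence of the Market Designs

**Theorem 1.** *Let Assumptions 1 and 2 hold. Fix any caps, any of the three pricing rules, and any strategy profile. Put $\Gamma=\Delta+Ln\varepsilon$. If Assumption 3 also holds, put instead $\Gamma=\Delta+\min\{L,\sqrt n\}\,n\varepsilon$. Then*
$$\mathbb E[C-C^*]\le26\,\Gamma,\tag{6}$$
$$\sum_i\mathbb E\big|U_i(c_i)-\mathbb E[\Pi_i\mid c_i]\big|\le32\,\Gamma+8n\sqrt{\varepsilon\Gamma},\tag{7}$$
$$|R-R^*|\le58\,\Gamma+8n\sqrt{\varepsilon\Gamma}.\tag{8}$$

The benchmark does not depend on the design, so the theorem also compares any two designs with one another. Table 1 gives the resulting rates, which are uniform over cost distributions.

**Table 1:** Bounds per firm under Assumptions 1 and 2 with $\varepsilon=O(1/n)$

| Equilibria | Efficiency loss | Profit and settlement gaps |
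|---|---|---|
| Without ties | $O(n^{-1})$ | $O(n^{-1/2})$ |
| All, under Assumption 3 | $O(n^{-1/2})$ | $O(n^{-1/4})$ |

The proof first shows that firms choose almost optimally from a common menu. A duality inequality then controls both the allocation and the value of that menu.

### 4.1. A Common Menu

Let $s$ be drawn from the strategy profile. For a fixed key $\alpha=(a,z)$, define
$$\chi(\alpha)=\mathbb EX(k(\alpha;s)),\qquad\Psi(\theta,\alpha)=\mathbb E\Phi(\theta,a,k(\alpha;s);s),\qquad V(\theta)=\sup_\alpha\Psi(\theta,\alpha).$$
The function $\Psi(\cdot,\alpha)$ is affine with slope $-\chi(\alpha)\in[-1,0]$. Hence $V$ is convex on $\mathbb R$. Also $V(1)=0$, because $\Psi(1,\alpha)\le0$ with equality if $a=1$. Therefore
$$V(\theta)=\int_\theta^1y(p)\,dp\tag{9}$$
for a non-increasing function $y$ with values in $[0,1]$.

Firms do not choose their priority numbers, so they cannot choose every key. Let $V_0(\theta)$ be the supremum of $\Psi(\theta,(a,z))$ over those $a$ that are not an atom of any $a_j$. For such $a$, the value of $z$ is irrelevant. Put $\tau=\sup_{\theta\in[0,1]}(V(\theta)-V_0(\theta))$.

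**Lemma 4.** *We have $\tau\le L\varepsilon$. Under Assumption 3, we also have $\tau\le5\varepsilon\sqrt n$.*

The proof is in the appendix.

Let $\gamma_i=V(\theta_i)-\Psi(\theta_i,\alpha_i)\ge0$ be the shortfall of firm $i$'s realized key. Put $\Gamma_0=\Delta+n\tau+19n\varepsilon$. Lemma 4 gives $\Gamma_0\le24\Gamma$.

**Lemma 5.** *We have $\sum_i\mathbb E\gamma_i\le\Gamma_0-2n\varepsilon$ and $\sum_i\mathbb E|U_i(c_i)-V(\theta_i)|\le\Gamma_0+8n\varepsilon$.*

*Proof.* Apply Proposition 1 and Lemma 2 to deviations to flat offers. This gives
$$U_i^*(c_i)\ge V_0(\theta_i)-5\varepsilon-\mathbb Ew_i(s).$$
Because $\sum_iw_i\le2\le2n\varepsilon$, we obtain $\sum_i\mathbb E[V(\theta_i)-U_i^*(c_i)]\le n\tau+7n\varepsilon$.

Let $e_i=\mathbb E[\pi_i\mid c_i,s_i]-\Psi(\theta_i,\alpha_i)$. Apply Proposition 1 with firm $i$'s cost, offer, and priority number redrawn independently. Then $s'$ has the same distribution as $s$, so $\mathbb E|e_i|\le2\varepsilon+4\mathbb Ew_i(s)$. Hence $\sum_i\mathbb E|e_i|\le10n\varepsilon$, and
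$$\sum_i\mathbb E\gamma_i=\sum_i\mathbb E[V(\theta_i)-U_i^*(c_i)]+\Delta+\sum_i\mathbb Ee_i\le\Delta+n\tau+17n\varepsilon.$$
The second claim follows from $U_i(c_i)-V(\theta_i)=\mathbb E[e_i-\gamma_i\mid c_i]$. ∎

### 4.2. A Duality Inequality

For $p\in[0,1]$, define
$$N(p)=|\{i:\theta_i\le p\}|,\qquad S(p)=\mathbb EN(p),\qquad H(p)=\mathbb E\sum_i\mathbf 1\{\theta_i\le p\}X(k_i).$$
Thus $S$ is the expected competitive supply curve, and $H(p)$ approximates the output of firms whose cost is at most $p$.

Let $\Lambda(\kappa)=\int_0^\kappa X$, which is concave. For integers $N\ge0$ and real $\kappa$ and $d$,
$$\Lambda(N)-\tfrac12\le\sum_{j=1}^NX(j)\le\Lambda(N),\qquad\Lambda(\kappa+d)\ge\Lambda(\kappa)+X(\kappa)d-\tfrac\varepsilon2d^2.\tag{10}$$
Monotonicity of $X$ and Jensen's inequality give
$$H(p)\le H^*(p):=\mathbb E\sum_{j\le N(p)}X(j)\le\Lambda(S(p)).\tag{11}$$

**Proposition 2.** *We have*
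$$\int_0^1\big[\Lambda(S(p))-H(p)\big]dp+\frac1{2\varepsilon}\int_0^1\big[X(S(p))-y(p)\big]^2dp\le\Gamma_0.$$

*Proof.* Write $\chi_i=\chi(\alpha_i)$. Independence and the Lipschitz property of $X$ give
$$\chi_i\le\mathbb E[X(k_i)\mid c_i,s_i]\le\chi_i+\varepsilon.\tag{12}$$

First, we bound $\gamma_i$ from below. For every $p$,
$$V(p)\ge\Psi(p,\alpha_i)=V(\theta_i)-\gamma_i+(\theta_i-p)\chi_i.$$
By (9), this says that $\int_{\theta_i}^p(y-\chi_i)\le\gamma_i$. Because $y$ is non-increasing, maximizing over $p\in[0,1]$ yields
$$\gamma_i\ge\int_{\theta_i}^1(y-\chi_i)^+dp+\int_0^{\theta_i}(\chi_i-y)^+dp,$$
where at most one of the two integrals is non-zero. Equivalently,
$$\gamma_i\ge\int_0^1\Big[(\chi_i-y(p))^+-\mathbf 1\{\theta_i\le p\}(\chi_i-y(p))\Big]dp.\tag{13}$$

Second, fix $p$ and write $y=y(p)$ and $S=S(p)$. Take any $\kappa\in[0,n]$. Priority numbers are atomless, so there is an initial segment $\mathcal I$ of the ordered set of keys with $\sum_i\Pr(\alpha_i\in\mathcal I)=\kappa$. The number $N$ of keys in $\mathcal I$ has mean $\kappa$ and variance at most $n/4$. These keys occupy positions $1,\dots,N$. By (12) and (10),
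$$\begin{aligned}\mathbb E\sum_i(\chi_i-y)^+&\ge\mathbb E\sum_i\mathbf 1\{\alpha_i\in\mathcal I\}(\chi_i-y)\\&\ge\mathbb E\Lambda(N)-\tfrac12-n\varepsilon-y\kappa\\&\ge\Lambda(\kappa)-y\kappa-2n\varepsilon.\end{aligned}$$
The last step uses $\mathbb E\Lambda(N)\ge\Lambda(\kappa)-n\varepsilon/8$ and $n\varepsilon\ge1$.

Because $0\le y\le1$, the maximum of $\Lambda(\kappa)-y\kappa$ over $\mathbb R$ is attained in $[0,n]$. The bound therefore holds for all real $\kappa$. Choosing $\kappa=S+(X(S)-y)/\varepsilon$ and using (10) gives
$$\mathbb E\sum_i(\chi_i-y)^+\ge\Lambda(S)-yS+\frac{(X(S)-y)^2}{2\varepsilon}-2n\varepsilon.$$

Third, (12) gives
$$\mathbb E\sum_i\mathbf 1\{\theta_i\le p\}(\chi_i-y)\le H(p)-yS.$$
Subtract this inequality from the previous one and integrate over $p$. The result follows from (13) and Lemma 5. ∎

### 4.3. Proof of Theorem 1

By (11), both terms in Proposition 2 are non-negative, so each is at most $\Gamma_0$.

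*Production cost.* As in (4), $C\le\sum_i\theta_iX(k_i)+\sum_iw_i\le\sum_i\theta_iX(k_i)+2$. Producing $x_j$ costs firm $j$ at least $\theta_jx_j$. Hence serving $D$ costs at least the sum of the $\lfloor D\rfloor$ smallest $\theta_j$, and $C^*\ge\sum_j\theta_{(j)}X(j)$. Substituting $\theta_i=1-\int_0^1\mathbf 1\{\theta_i\le p\}\,dp$ and using (11) gives
$$\mathbb E[C-C^*]\le2+\int_0^1(H^*-H)\,dp\le2+\Gamma_0\le26\Gamma.$$

*Profits.* Let $\bar\Pi(\theta)=\int_\theta^1X(S(p))\,dp$. By (9), Proposition 2, and the Cauchy–Schwarz inequality,
$$|V(\theta)-\bar\Pi(\theta)|\le\sqrt{2\varepsilon\Gamma_0}\le7\sqrt{\varepsilon\Gamma}\qquad\text{for all }\theta\in[0,1].$$
We have $\theta_{(\lceil D\rceil)}>p$ exactly when $D>N(p)$. Thus $\Pi_i=\int_{\theta_i}^1X(N(p))\,dp$. The variance of $N(p)$ is at most $n/4$, so
$$\mathbb E|\Pi_i-\bar\Pi(\theta_i)|\le\tfrac12\varepsilon\sqrt n\le\tfrac12\sqrt{\varepsilon\Gamma}.$$
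These two bounds and Lemma 5 give (7).

*Settlement cost.* Settlement cost is production cost plus profit, so (8) follows from (6) and (7). ∎

The theorem does not assert that an exact equilibrium always exists. It applies to approximate equilibria as well, and the rates in Table 1 are unchanged if the average gain from deviating is $O(1/n)$.

## 5. Examples

Both examples use marginal pricing, commonly known costs and loads, and priority by firm index.

### 5.1. Sharpness of the Convergence Rate

Let $n$ be a multiple of $4$, let $c_i=(0,i/(2n))$, and let $D_t=t-1/2$ for $t=1,\dots,n$. Assumptions 1–3 hold with $\varepsilon=1/n$. Truthful two-part offers would give every firm zero profit, whereas $\sum_i\Pi_i=(n^2-1)/(12n)$.

**Theorem 2.** *In this market:*

1. *The centrally committed design with $\bar v=\bar f=1$ has an equilibrium without ties in which*
$$R-R^*\ge\sum_i(U_i-\Pi_i)\ge\tfrac1{64}\lfloor\sqrt n/8\rfloor.$$
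2. *The self-committed design has an equilibrium, and all of its equilibria satisfy $R-R^*\le2$.*

Thus the order $\sqrt n$ that (7) and (8) give for equilibria without ties cannot be improved. In the equilibrium of part 1, firms offer energy at cost and mark up only their fixed costs. The excess arises because firms with similar costs randomize over overlapping ranges, a mechanism that Bulow and Levin (2006) identify in wage competition.

*Proof.* We work with profits summed over the $n$ hours. Call the centrally committed game in which all firms must offer $v=0$ the *restricted game*. Firm $i$'s profits in the restricted and self-committed games are, respectively,
$$(a_i-\theta_i)(n-k_i+1)\qquad\text{and}\qquad\frac{a_i}2-\theta_i+\sum_{j:k_j>k_i}(a_j-\theta_i).\tag{14}$$

*Existence.* Reny (1999, Proposition 5.1 and Corollary 5.2) shows that a game with compact metric action sets and bounded measurable payoffs has a mixed equilibrium under two conditions. The sum of payoffs must be upper semicontinuous, and the mixed extension must be payoff secure. The latter means that, at every mixed profile, each player has a strategy that guarantees arbitrarily close to its current payoff against all sufficiently close strategies of its rivals.

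In both games, total payments are continuous in the offers. Total cost is lower semicontinuous, because ties favor cheaper firms. This gives the first condition.

For the second condition, choose an offer $a$ that earns at least firm $i$'s current payoff. In both games, passing a tied rival changes profit by $a-\theta_i$. Move slightly down if $a>\theta_i$, and slightly up otherwise, to a point that is not an atom of any rival. This loses arbitrarily little. The expected profit of the new offer is weakly continuous at the rivals' current strategies. Both games therefore have equilibria.

*Part 1.* Fix an equilibrium of the restricted game, with profits $W_i\ge1-\theta_i>0$. Let
$$G_j(\beta)=\Pr(a_j<\beta),\qquad A(\beta)=\sum_j(1-G_j(\beta)).$$
Then $A(\beta)+G_i(\beta)=1+\sum_{j\ne i}\Pr(a_j\ge\beta)$, which is non-increasing in $\beta$. Offering just below $\beta$ shows that
$$W_i\ge(\beta-\theta_i)^+\big(A(\beta)+G_i(\beta)\big),\qquad\beta\in[0,1].\tag{15}$$
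Almost every offer of firm $i$ earns $W_i>0$, and no offer $\beta$ earns more than the right-hand side of (15). Hence equality holds at almost every offer of firm $i$, and the firm loses ties with probability zero. Thus there are no ties.

This profile is also an equilibrium without the restriction. Suppose that firm $i$ offers $v>0$, and let $\beta=f+v/2$. Whenever $a_i\le q$, its score is below that of every rival. So it is marginal whenever it runs, and it receives $\beta$ for each such hour. It runs in hour $t$ only if fewer than $t$ rivals offer less than $\beta$, because otherwise an idle rival could replace it at lower cost. Its expected profit is therefore at most the right-hand side of (15).

Let $\ell_i$ be the least point in the support of $a_i$, and let $A_i=A(\ell_i)$. Taking points of equality in (15) that tend to $\ell_i$ gives $W_i=(\ell_i-\theta_i)A_i$. Applying (15) to firm $j$ at $\ell_i$ then gives
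$$W_j\ge W_i+(\theta_i-\theta_j)A_i+(\ell_i-\theta_j)^+G_j(\ell_i).\tag{16}$$
For $j<i$, add (16) to the same inequality with $i$ and $j$ exchanged:
$$0\le(\ell_i-\theta_j)G_j(\ell_i)\le(\theta_i-\theta_j)(A_j-A_i).\tag{17}$$
Thus $A_j\ge A_i$. This implies that $\ell_j\le\ell_i$, because $\ell_i<\ell_j$ would give $A_i>A_j$. Consequently,
$$A_i=n-i+1+d_i,\qquad d_i=\sum_{j<i}\big(1-G_j(\ell_i)\big)\ge0.$$

The benchmark profits are $W_i^*=n\Pi_i=(n-i)(n-i+1)/(4n)$. They satisfy $W_n^*=0$ and $W_{i-1}^*-W_i^*=(n-i+1)/(2n)$. By (16), $W_{i-1}-W_i\ge A_i/(2n)$. Hence
$$W_i-W_i^*\ge\frac1{2n}\sum_{h>i}d_h.\tag{18}$$

It remains to show that the $d_h$ are large. Let $J=\{i:n/4<i\le n/2\}$ and $\kappa=\lfloor\sqrt n/8\rfloor$. For $i\in J$, we have $\ell_i-\theta_i=W_i/A_i\ge W_i^*/n\ge1/16$. For $1\le k\le\kappa$, inequality (17) and telescoping give
$$\sum_{i\in J}G_{i-k}(\ell_i)\le\frac{8k}n\sum_{i\in J}(A_{i-k}-A_i)\le8k^2\le\frac n8.$$
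Because $|J|=n/4$, it follows that $\sum_{h\in J}d_h\ge\kappa n/8$. Each $d_h$ with $h\in J$ appears in at least $n/4$ of the inequalities (18). Therefore $\sum_i(W_i-W_i^*)\ge\kappa n/64$. Dividing by $n$ and using $C\ge C^*$ proves part 1.

*Part 2.* Let $Q=\sum_i(a_i-\theta_i)^+$ and $a_{(0)}=0$. By (14), replacing $a_i$ with $\min\{a_i,\theta_i\}$ changes firm $i$'s profit by
$$\sum_{j:k_j<k_i}(a_j-\theta_i)^+-\tfrac12(a_i-\theta_i)^+\ge\tfrac12(a_i-\theta_i)^+-\big(a_{(k_i)}-a_{(k_i-1)}\big).$$
In equilibrium, the expected change is non-positive. The gaps between successive offers sum to at most $1$, so $\mathbb EQ\le2$.

In this market, $R^*=\frac1n\sum_tt\theta_t$. Comparing the order statistics of $(a_i)$ and $(\theta_i)$ with those of $(\max\{a_i,\theta_i\})$ shows that $\sum_t(a_{(t)}-\theta_t)^+\le Q$. Thus
$$R=\frac1n\,\mathbb E\sum_t\big(t-\tfrac12\big)a_{(t)}\le R^*+\mathbb EQ\le R^*+2.\qquad∎$$

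### 5.2. Short-Lived Offers

Fix $r\in(0,1)$ and $T\ge2$, and let $n=2T$. There are $T$ cheap firms with costs $(0,r^2)$ and $T$ expensive firms with costs $(0,r)$. The loads are $D_t=t-1+r$ for $t=1,\dots,T$. Let $\bar v=1$ and let $\bar f\in[0,1]$ be arbitrary, so that both designs are covered. With *short-lived* offers, each firm submits a separate offer for each hour.

**Theorem 3.** *With short-lived offers, this market has a pure equilibrium in which $C/C^*$ and $R/R^*$ tend to $1/r$ as $T\to\infty$. With long-lived offers, $\mathbb EC/C^*$ and $R/R^*$ tend to $1$ uniformly over all equilibria.*

The construction uses low inframarginal offers to deter undercutting. This device is familiar from uniform-price auctions (Fabra et al., 2006; Duggan and Sioshansi, 2019).

*Proof.* We have $R^*=C^*=r^2(T+1)/2$. Assumptions 1–3 hold with $\varepsilon=2/n$, so the claim about long-lived offers follows from Theorem 1.

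For short-lived offers, consider hour $t$. Let $t-1$ expensive firms offer $(0,0)$, the other expensive firms offer $(1,0)$, and all cheap firms offer $(r,0)$. The zero-offer firms run at capacity, a cheap firm is marginal, and the price is $r$. Every firm earns zero, and $R=C=r^2+r(T-1)/2$. This gives the stated limits.

To verify equilibrium, let firm $i$ submit any offers, and consider an hour $t$ in which it runs. We show that neither its as-offered cost nor its energy payment in that hour exceeds its fixed cost. By (2), its profit is then non-positive.

Suppose first that $i$ is not one of that hour's zero-offer firms. Its rivals can serve the load at an as-offered cost of $r^2$, so firm $i$'s as-offered cost is at most $r^2$. If it is marginal, its energy payment is no greater than its as-offered cost. If it runs at capacity, then some zero-offer firm does not. That firm could supply the residual for free, so the marginal firm has $v=0$ and the price is zero.

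Suppose instead that $i$ is one of that hour's zero-offer firms, so that its fixed cost is $r$. At most $T-1$ rivals run, so some cheap firm is idle. The idle firm could replace firm $i$ or the marginal firm. Hence firm $i$'s as-offered cost and the price are both at most $r$. ∎

Because $r$ is arbitrary, no constant bounds the inefficiency of short-lived offers, even as the market grows.

## 6. Concluding Remarks

With many equal-capacity firms and a smooth known load-duration curve, long-lived offers lead to the same first-order outcome under central commitment and self-commitment. Production is efficient, and profits are those of truthful convex-hull pricing. Comparisons that assume truthful offers can therefore be misleading. In the market of Section 5.1, marginal pricing appears to save consumers about $n/12$ per hour relative to convex-hull pricing. In every equilibrium, the saving is $o(n)$.

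The lifetime of offers can matter at first order. Short-lived offers eliminate the efficiency loss in the single-firm example of Jiang and Sioshansi (2024). Theorem 3 shows that this finding does not extend to all equilibria with several strategic firms.

Our results have limits. The constants are not optimized, and the bounds are informative only for large markets. We do not know the sharp rate for equilibria with many ties, and our bounds need not vanish for such equilibria when a multi-period load path is random. Theorem 2 exhibits one costly centrally committed equilibrium and does not rank all of them. Unequal capacities, multi-unit firms, and intertemporal or network constraints remain open.

## Appendix A. Proof of Lemma 4

Fix $\theta\in[0,1]$ and a key $\alpha=(a,z)$. Write $k=k(\alpha;s)$ and $\Phi(k)=\Phi(\theta,a,k;s)$. Let
$$k^-=1+|\{j:a_j<a\}|,\qquad k^+=1+|\{j:a_j\le a\}|,$$
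so that $k^-\le k\le k^+$. Approach $a$ from either side through non-atoms. Dominated convergence gives
$$\mathbb E\Phi(k^-)\le V_0(\theta)\ \text{ if }a>0,\qquad\mathbb E\Phi(k^+)\le V_0(\theta)\ \text{ if }a<1.\tag{A.1}$$
By (3), $\mathbb E|\Phi(k)-\Phi(k^\pm)|\le\varepsilon\,\mathbb E(k^+-k^-)\le L\varepsilon$. This proves the first claim.

For the second claim, we begin with the endpoints. If $a=1$, then $\Phi(k)=(1-\theta)X(k)\le\Phi(k^-)$. If $a=0$, then $\Phi(k)=\int_{D>k}(\eta-\theta)\,d\mu$. For $D<k^+-1$ we have $q=0$. The scores are then $f_j+rv_j$, and their minimum is zero, so the price is zero under every rule. Hence $\Phi(k)\le\Phi(k^+)+\varepsilon$. In both cases, (A.1) applies.

Now let $0<a<1$ and fix $s$. For $k^-<D<k^+-1$ we have $q=a$. On this range, the price is a function $h(r)\in[0,1]$ of the residual alone. If the range is empty, take $h=0$.

Suppose that $\nu=\mu$. Let $\bar h$ be the mean of $h$ under the comparison distribution of Assumption 3. For every integer $j\in[k^-,k^+]$,
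$$\Big|\int_{j<D<k^+}\eta\,d\mu-\bar h\big(X(j)-X(k^+)\big)\Big|\le2\varepsilon.$$
Replacing $\eta$ with $h$ on $(k^+-1,k^+)$ costs at most $\varepsilon$. Replacing $\mu$ with the comparison distribution, under which $(h-\bar h)\mathbf 1\{j<D<k^+\}$ has mean zero, costs at most another $\varepsilon$. Thus $|\Phi(j)-\psi(X(j))|\le2\varepsilon$, where
$$\psi(\xi)=\max\Big\{a\xi,\ \int_{D>k^+}\eta\,d\mu+\bar h\big(\xi-X(k^+)\big)\Big\}-\theta\xi.$$

If instead $\nu$ is a point mass, then $\Phi(j)=\int_{D>j}(\max\{a,\eta\}-\theta)\,d\mu$. The same estimate holds with
$$\psi(\xi)=\Phi(k^+)+(\bar h-\theta)\big(\xi-X(k^+)\big),$$
where $\bar h$ is now the mean of $\max\{a,h\}$. In either case, $\psi$ is convex and $1$-Lipschitz.

Choose a deterministic $\lambda\in[0,1]$ such that
$$Z=X(k)-\lambda X(k^-)-(1-\lambda)X(k^+)$$
has mean zero. This is possible because $X(k^+)\le X(k)\le X(k^-)$. Each of $k$, $k^-$, and $k^+$ has variance at most $n/4$, and $X$ is $\varepsilon$-Lipschitz. Hence $\mathbb E|Z|\le\varepsilon\sqrt n$. The properties of $\psi$ give
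$$\Phi(k)\le\lambda\Phi(k^-)+(1-\lambda)\Phi(k^+)+|Z|+4\varepsilon.$$
Taking expectations and using (A.1) yields $\Psi(\theta,\alpha)\le V_0(\theta)+5\varepsilon\sqrt n$. ∎
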